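# Root-FADE: how a distributed estimator should forget when links fail one way

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider agents that estimate a common vector of parameters from linear-gaussian measurements and exchange packets over a random network. The FADE estimator of Simões and Xavier is a local running average plus the sum of all past consensus corrections, none of them ever discounted. This works when each channel is up in both directions or in neither. We ask how the corrections should be discounted when packets are lost in one direction only, and how many time-steps the agents must then lag behind a central node.

We propose Root-FADE, which weights a correction of age $j$ by about $(\pi j)^{-1/2}$. It has four features. First, it needs no identifiers, no acknowledgements and no knowledge of the loss statistics. Second, it is strongly consistent and asymptotically efficient, whereas FADE's mean-square error no longer vanishes. Third, its lag at time $t$ is asymptotic to $\kappa\log^2 t/\pi^2$ for an explicit network constant $\kappa$, whereas no tuning of consensus+innovations achieves lag $o(\sqrt t)$. Fourth, this lag is optimal, constant included, among anonymous linear estimators with unlimited memory and arbitrary messages. With $b$ vectors per packet, the optimal lag is exactly $b$ times smaller.

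**Index terms.** Distributed estimation, packet losses, broadcast gossip, second-order efficiency.

## I. Introduction

Wireless agents usually speak without knowing who hears them. A packet from one agent may reach a neighbor while the neighbor's packet is lost. This matters little to algorithms that only seek agreement, but it can defeat algorithms that must agree on a particular average.

**Two-way channels.** Simões and Xavier [1] introduced FADE for random undirected networks and proved it asymptotically efficient. Their proof rests on a conservation law. With symmetric weights, whatever one agent gains in an exchange another loses, so the network average of the estimates is always the centralized estimate.

**One-way channels.** When losses are not symmetric, conservation holds at best in the mean. Each exchange leaks a small random amount into the network average, and FADE keeps every leak forever. An estimator could discard old corrections, but these corrections are also its only record of other agents' data. We determine the best compromise.

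**Closest related work on distributed estimation.** The drift of the average under one-way communication is well known [4], [5]. Morral, Bianchi and Fort [6] showed that it generally inflates the asymptotic covariance of diffusion algorithms. The consensus+innovations (CI) algorithm [2] damps its consensus step, which reduces the leak but slows the spread of information.

Another line of work restores conservation through running sums [7]. With this device, Spiridonoff, Olshevsky and Paschalidis [8] match centralized error bounds up to a remainder $O(t^{-3/2})$, which corresponds to a lag of $O(\sqrt t)$. These methods require agents to know their out-degrees and to keep a record for each identified sender. They lie outside the class that we study, and our lower bounds do not apply to them.

**Ideas borrowed from other fields.** The square root of the summation operator was used for differentially private counting in [9], [10], where the constant $1/\pi^2$ also arises. The nuclear-norm argument in our lower bound comes from [10], [11]. Sums of exponentials were used to save memory in [12], and fractional-order consensus dynamics appear in [13]. In private counting, the designer adds noise and applies a chosen factorization directly. Here the network creates noise proportional to the messages, that noise feeds back into later messages, and no factorization is given in advance.

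**Contributions.** We give an estimator whose excess mean-square error (MSE) over the central node is of order $\log^2 t/t^2$. We compute the leading constant and prove it optimal for every packet size. We also prove that CI, diffusion and running consensus [3] cannot have lag $o(\sqrt t)$. The results cover vector parameters and unequal sensors, none of which need identify the parameter alone. To our knowledge, neither the polylogarithmic lag nor the lower bounds were known in this setting.

**Paper organization.** Section II states the problem. Section III derives Root-FADE, and section IV states the theorems. Section V evaluates $\kappa$ for two network models, and section VI concludes. Proofs are in the appendices.

## II. Problem statement

There are $N\ge2$ agents and an unknown $\theta\in\mathbf R^d$. A *network vector* $x$ stacks $x_1,\dots,x_N\in\mathbf R^d$. Matrices and vectors of size $N$ act on it through the Kronecker product with $I_d$. Put $J=\mathbf 1\mathbf 1^T/N$. As in [1], we split $x$ using $x_\top=\frac1N\sum_nx_n$ and the *off-consensus* part $x_\perp=(I-J)x$.

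We write $\|X\|_2=(\mathbf E\|X\|^2)^{1/2}$. The symbol $\lesssim$ hides constants that do not depend on time.

**The measurement model.** At time $t\ge1$, agent $n$ observes $y_n(t)=H_n\theta+v_n(t)$.

**Assumption 1 (Gaussian noise and observability).** The $v_n(t)$ are independent standard gaussian vectors, each $H_n$ is nonzero, and $F=\sum_nH_n^TH_n$ is invertible.

As in FADE, agent $n$ knows the gain $C_n=NF^{-1}H_n^T$. The matrices $G_n=C_nH_n$ average to $I_d$. Let $C$ and $G$ be the corresponding block-diagonal matrices. The centralized estimator and its error are
$$\hat\theta_{\rm ML}(t)=\frac1t\sum_{s\le t}(Cy(s))_\top,\qquad \mathrm{MSE}(\hat\theta_{\rm ML}(t))=\frac\tau t,\qquad \tau=\operatorname{tr}F^{-1}.$$

**The communication model.** Each agent broadcasts a message $x_n(t)$ and averages what it hears with weights $W_{nm}(t)$. The resulting *correction* is
$$c(t)=(W(t)-I)x(t).$$

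**Assumption 2 (Balance in the mean).** The matrices $W(t)$ are i.i.d., independent of the noise, nonnegative and row-stochastic, with positive diagonal. Their mean $\overline W$ is doubly stochastic and irreducible.

Define
$$\delta(t)=\frac{W(t)^T\mathbf 1-\mathbf 1}N,\qquad Z=(I-\overline W+J)^{-1}-J.$$
Then $\mathbf E\delta(t)=0$ and $\delta(t)^T\mathbf 1=0$. Also $Z\mathbf 1=0$ and $Z(I-\overline W)=(I-\overline W)Z=I-J$. The leak at time $t$ is $c_\top(t)=\delta(t)^Tx_\perp(t)$. The network constant is
$$\kappa=\frac{\sigma^2}\tau,\qquad \sigma^2=\|\delta(1)^TZCv(1)\|_2^2=\sum_n\mathbf E\big[(Z^T\delta(1))_n^2\big]\,\|C_n\|_F^2. \tag{1}$$
Since $Z^T$ is injective on $\mathbf 1^\perp$, we have $\kappa=0$ exactly when $W(t)$ is almost surely doubly stochastic, as it is in [1].

**The estimators.** Let a packet carry $b$ vectors $x_n^1(t),\dots,x_n^b(t)\in\mathbf R^d$, which produce corrections $c^1(t),\dots,c^b(t)$. An *anonymous linear estimator* starts from $\hat\theta(0)=0$ and has the form
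$$\hat\theta_n(t)=\frac1t\sum_{s\le t}\Big(P_{ts}u_n(s)+\sum_{i=1}^bL^i_{ts}c^i_n(s)\Big),\qquad u_n(s)=C_ny_n(s)+\gamma(I-G_n)\hat\theta_n(s-1). \tag{2}$$
Here $\gamma\in\{0,1\}$, and $P_{ts},L^i_{ts}$ are deterministic numbers shared by all agents. These numbers may be tailored to the model. The messages at time $t$ may be *any* square-integrable functions of $y(1),\dots,y(t)$ and $W(1),\dots,W(t-1)$.

Suppose all agents run the same linear recursion, with deterministic scalar coefficients and zero initial state, on their inputs $u_n$ and the received averages $x_n^i+c_n^i$. By induction, the output has the form (2), however much memory is used. FADE, CI and diffusion with gain $C_n$, and their momentum variants are examples.

The leaks at time $t$ have mean zero given all measurements and all earlier weights. They are therefore orthogonal to earlier leaks and to every function of the measurements.

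**The problem addressed in this paper.** We seek the smallest possible growth of
$$\mathrm{lag}_n(t)=\frac{\|e_n(t)\|_2^2}\tau,\qquad e_n(t)=t\big(\hat\theta_n(t)-\hat\theta_{\rm ML}(t)\big).$$
To explain the name, write $\mathrm{MSE}(\hat\theta_n(t))=(\tau/t)(1+\mathrm{def}_n(t)/t)$. The agent is about as accurate as the central node was $\mathrm{def}_n(t)$ steps earlier. This is deficiency in the sense of Hodges and Lehmann [14].

**Lemma 1.** *Let $\hat\theta_n(t)$ be linear in the measurements, with coefficients depending on the weights. If either $\mathrm{lag}_n(t)$ or $\mathrm{def}_n(t)$ is bounded above by $O(\log^2t)$ for every $\theta$, then the two differ by $O(\log t)$.*

*Proof.* See appendix A.

## III. Deriving Root-FADE

A power series $\Theta(z)=\sum_j\Theta_jz^j$ acts on sequences by $(\Theta g)(t)=\sum_j\Theta_jg(t-j)$. All sequences vanish for $t\le0$.

### A. One vector per packet

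**Step 1. FADE as a sum of corrections.** Let $\bar y(t)$ be the running average of the measurements. FADE broadcasts $x(t)=\hat\theta(t-1)+C(\bar y(t)-\bar y(t-1))$ and sets $\hat\theta(t)=W(t)x(t)$. Unrolling gives
$$\hat\theta(t)=C\bar y(t)+\sum_{s\le t}c(s),\qquad \|\hat\theta_\top(t)-\theta\|_2^2=\frac\tau t+\sum_{s\le t}\|c_\top(s)\|_2^2 .$$
The first term of the last sum is at least $\sum_n\mathbf E[\delta_n(1)^2]\|C_n\|_F^2$. Hence FADE's network-averaged MSE stays bounded away from zero whenever $\kappa>0$.

**Step 2. Choosing a discount.** This step is motivation only. Suppose that $t\hat\theta=(1-z)^{-1}u+\Theta c$. For the agents to agree, the corrections must cancel the off-consensus part of the first term, so
$$x_\perp\approx Z\,\frac{u_\perp}{(1-z)\Theta}.$$
The leaks are proportional to $x_\perp$ and are then filtered by $\Theta$. Their total variance is thus about $\sigma^2$ times the product of the energies of two filters, $\Theta$ and $1/((1-z)\Theta)$, over $t$ steps.

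Without discounting, $\Theta=(1-z)^{-1}$ and the energies are $t$ and $1$. The balanced choice is
$$A(z)=(1-z)^{-1/2}=\sum_ja_jz^j,\qquad a_j=4^{-j}\binom{2j}j,\qquad \sum_{j<t}a_j^2=\frac{\log t}\pi+O(1).$$

**Step 3. The algorithm.** Put $\ell(t)=1+\log t$ and $\beta(t)=\frac12\ell(t)^{-1/3}$. Root-FADE is
$$\begin{aligned}
u_n(t)&=\hat\theta_n(t-1)+C_n\big(y_n(t)-H_n\hat\theta_n(t-1)\big),\\
x_n(t)&=\beta(t)\,(t-1)\,\hat\theta_n(t-1),\\
\hat\theta_n(t)&=\frac1t\sum_{s\le t}\big(u_n(s)+a_{t-s}\,c_n(s)\big).
\end{aligned} \tag{3}$$
The first line is (2) with $\gamma=1$. It removes the persistent disagreement that unequal sensors would cause. The gain $\beta$ keeps the fluctuations of $W(t)$ from inflating later messages. An agent can simply broadcast its estimate and let receivers rescale it.

### B. Several vectors per packet

We let each vector handle its own share of the time-scales. Put $\xi_0=-\infty$ and $\xi_k=e^{\sqrt k}$ for $k\ge1$, and define
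$$U_k(z)=\frac1{1+e^{\xi_k}(1-z)},\qquad \Phi_i=\sum_{\substack{k\ge0\\k\equiv i\ (\mathrm{mod}\ b)}}(U_k-U_{k+1}),\qquad \Psi_i=\Phi_i+1-\sum_{j=1}^b\Phi_j^2 .$$
Then $\sum_i\Phi_i=1$, and hence $\sum_i\Psi_i\Phi_i=1$. With $u$ as in (3), the agents run
$$X^i=A^2\Phi_iu+Ac^i,\qquad x^i(t)=\beta(t)X^i(t-1),\qquad t\,\hat\theta(t)=\sum_i(\Psi_iX^i)(t). \tag{4}$$
This has the form (2). For $b=1$ we have $\Phi_1=\Psi_1=1$, and (4) is (3).

### C. Memory

The sum in (3) does not require storing the past.

**Lemma 2.** *There are weights $\tilde a_{ts}$ with $|\tilde a_{ts}-a_{t-s}|\le s^{-2}$ such that an agent can maintain $\sum_{s\le t}\tilde a_{ts}c_n(s)$ with $O(\log^2t)$ stored vectors, without knowing a time horizon.*

*Proof.* See appendix A.

## IV. Theoretical analysis

Throughout, assumptions 1 and 2 hold, and $\theta$ and $b$ are fixed.

**Theorem 1 (Root-FADE has polylogarithmic lag).** *At every agent $n$, the estimator (4) converges almost surely to $\theta$, and*
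$$\mathrm{lag}_n(t)\le\Big(\frac\kappa{b\pi^2}+o(1)\Big)\log^2t .$$
*For $b=1$, with the weights $a_{t-s}$ or those of lemma 2, convergence holds and*
$$\mathrm{lag}_n(t)=\frac\kappa{\pi^2}\log^2t+O(\log^{11/6}t).$$

*Proof.* See appendix B.

By lemma 1, the estimator (3) is asymptotically efficient, with
$$\mathrm{MSE}(\hat\theta_n(t))=\frac\tau t+\frac{\sigma^2\log^2t}{\pi^2t^2}+O\Big(\frac{\log^{11/6}t}{t^2}\Big).$$
Let $\overline{\mathrm{lag}}(t)$ be the average of the agents' lags.

**Theorem 2 (Root-FADE is optimal).** *Every estimator of the form (2) satisfies*
$$\limsup_{t\to\infty}\frac{\overline{\mathrm{lag}}(t)}{\log^2t}\ge\frac\kappa{b\pi^2}.$$

*Proof.* See appendix C.

So $\kappa/(b\pi^2)$ is the exact optimum, and Root-FADE attains it on all networks without knowing $\kappa$. Unrestricted messages gain nothing, even if senders know all past losses. The next theorem shows that the discount must depend on the age of a correction.

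**Theorem 3 (One-step recursions have polynomial lag).** *Let $\kappa>0$ and $b=1$. Suppose that*
$$\hat\theta(t)=\alpha_1(t)\hat\theta(t-1)+\alpha_2(t)u(t)+c(t),\qquad\hat\theta(0)=0, \tag{5}$$
*with arbitrary deterministic scalar gains and arbitrary messages. Then $\limsup_t\overline{\mathrm{lag}}(t)/\sqrt t>0$.*

*Proof.* See appendix C.

CI with innovation step $\alpha(t)$ is (5) with $\gamma=1$, $\alpha_1=1-\alpha$, $\alpha_2=\alpha$, and $x(t)$ any multiple of $\hat\theta(t-1)$. Diffusion and running consensus are (5) with $x(t)=\alpha_1(t)\hat\theta(t-1)+\alpha_2(t)u(t)$.

## V. Two network models

Fix a connected undirected graph with laplacian $\mathcal L$ and pseudoinverse $\mathcal L^+$.

**Broadcast gossip.** A uniformly chosen agent $m$ speaks, and each neighbor gives its message a weight $w\in(0,1)$. Then $Z=(N/w)\mathcal L^+$, and $\delta$ is $w/N$ times the $m$th column of $\mathcal L$. So $Z^T\delta$ is the $m$th column of $I-J$, whose entries have mean square $(N-1)/N^2$. Since $\sum_n\|C_n\|_F^2=N^2\tau$, formula (1) gives
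$$\kappa=N-1 .$$
To leading order, the optimal lag depends on neither the graph nor the sensors.

**Independent packet losses.** Each directed link delivers independently with probability $\rho>0$. Each received packet gets a weight $w>0$ smaller than the reciprocal of the maximum degree. Then
$$Z=\frac{\mathcal L^+}{w\rho},\qquad \mathbf E\delta\delta^T=\frac{2w^2\rho(1-\rho)}{N^2}\mathcal L .$$
If all $H_n^TH_n$ are equal, then $\|C_n\|_F^2=N\tau$, and
$$\kappa=\frac{1-\rho}\rho\cdot\frac2N\operatorname{tr}\mathcal L^+ .$$
This is the odds of a loss times the effective resistance averaged over all $N^2$ ordered pairs of agents.

## VI. Conclusions

When links fail one way, FADE's corrections should decay like the inverse square root of their age. This restores efficiency and attains the least asymptotic lag available to anonymous linear estimators.

The sharp constant is an asymptotic statement. Our remainder is smaller than the main term only by a factor $\log^{-1/6}t$, and we make no claim about short horizons. The memory bound is proved only for $b=1$.

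## Appendix A. Proofs of lemmas 1 and 2

### A. Proof of lemma 1

Write $\mathbf E(e_n(t)\mid y)=\sum_sM_sy(s)$. Put $\Gamma=\sum_sM_sH$, where $H$ stacks the $H_n$. Then
$$\mathbf Ee_n(t)=\Gamma\theta,\qquad \mathbf E\big[e_n(t)^T(\hat\theta_{\rm ML}(t)-\theta)\big]=\frac{\operatorname{tr}(\Gamma F^{-1})}t .$$
Therefore $\mathrm{def}_n=\mathrm{lag}_n+2\operatorname{tr}(\Gamma F^{-1})/\tau$ and $\|\Gamma\theta\|^2\le\tau\,\mathrm{lag}_n$. Sum the last inequality over the coordinate vectors $\theta$. Under either hypothesis, $\|\Gamma\|_F^2\lesssim\log^2t+\|\Gamma\|_F$. Hence $\|\Gamma\|_F=O(\log t)$. ∎

### B. Proof of lemma 2

The number $a_j$ is the $j$th moment of the density $1/(\pi\sqrt{\lambda(1-\lambda)})$ on $[0,1]$. Fix an integer $m\ge1$. Discard $[1-4^{-m},1]$, whose mass is at most $2^{-m}$. Split the rest into the intervals $[1-2h,1-h]$ with $h=2^{-1},\dots,2^{-2m}$.

The disc of radius $3h/2$ about the midpoint of such an interval lies in the unit disc. By Cauchy's estimates, every power $\lambda^j$ is within $3^{-m}/2$ of a polynomial of degree $m$ on that interval. By Carathéodory's theorem, the measure on the interval can be replaced by $m+1$ atoms with the same moments of orders $0,\dots,m$.

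This gives a combination of $2m(m+1)$ geometric sequences that is within $2^{1-m}$ of $a_j$ for all $j\ge0$. Each geometric sequence needs one stored vector. Feed $c_n(s)$ to the bank whose $m$ is the least power of two with $2^{1-m}\le s^{-2}$, and keep updating the older banks. By time $t$, all banks in use have $m\lesssim\ell(t)$, so their total size is $O(\log^2t)$. ∎

## Appendix B. Proof of theorem 1

Let $\mathcal F(t)$ be generated by the noise and the weights up to time $t$. We abbreviate $\ell(t)$ and $\beta(t)$ to $\ell$ and $\beta$. Write
$$D=1/A=1-\sum_{j\ge1}r_jz^j,\qquad r_1=\tfrac12,\qquad 0<r_j\lesssim j^{-3/2},\qquad \sum_jr_j=1.$$

**A contraction.** By convexity and double stochasticity of $\overline W$,
$$\mathbf E\|W(t)x\|^2\le\sum_{n,m}\overline W_{nm}\|x_m\|^2=\|x\|^2$$
for every deterministic $x$. Since the diagonal of $W(t)$ is positive, equality forces $x_n=x_m$ whenever $\overline W_{nm}>0$, and then $x_\perp=0$. By compactness there is $\mu\in(0,1]$ such that, for every off-consensus $x$,
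$$\|\overline Wx\|\le\|W(t)x\|_2\le(1-\mu)\|x\|. \tag{6}$$

### A. The feedback loop

**Lemma 3.** *Let $g$ and $\zeta$ be adapted off-consensus sequences. Let $B_t>0$ be nondecreasing, with $\|\zeta(t)\|_2\le B_t$ and*
$$\Big\|\sum_{s\le t}h_sg(s)\Big\|_2\le B_t\|h\|\quad\text{for all deterministic }h\in\mathbf R^t. \tag{7}$$
*Suppose that $p=A^2g+Ac_\perp+\zeta$, where $c(t)=(W(t)-I)x(t)$ and $x(t)=\beta(t)p(t-1)$. Then:*

1. *$\|p(t)\|_2\lesssim B_t\ell^{5/6}$, and hence $\|x(t)\|_2\lesssim B_t\ell^{1/2}$;*
2. *$\|x(t)-Z(Ag)(t-1)\|_2\lesssim B_t\ell^{1/3}$;*
3. *$\big\|\sum_{s<t}p(s)/(s+j)\big\|_2\lesssim B_t\ell^{5/6}$, uniformly in $j\ge0$.*

*Proof.* Put $f=Ag$, so that $\|f(t)\|_2\lesssim B_t\ell^{1/2}$ by (7). Applying $D$ gives
$$Dp=f+c_\perp+D\zeta=f-(I-\overline W)x+m+D\zeta, \tag{8}$$
where $m(t)=((W(t)-\overline W)x(t))_\perp$ is a martingale difference.

**Part 1.** The first equality in (8) reads
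$$p(t)=\sum_{j\ge2}r_jp(t-j)+(\tfrac12-\beta)p(t-1)+\beta\,(W(t)p(t-1))_\perp+f(t)+(D\zeta)(t).$$
By (6), for some constant $K$,
$$\|p(t)\|_2\le(1-\mu\beta)\max_{s<t}\|p(s)\|_2+KB_t\ell^{1/2}.$$
The sequence $KB_t\ell^{1/2}/(\mu\beta)$ is nondecreasing, so it bounds $\|p(t)\|_2$ by induction. In particular, $\|m(t)\|_2\lesssim B_t\ell^{1/2}$.

**Part 2.** Put $\tilde f(t)=f(t)/\beta(t+1)$ and $q=p-Z\tilde f$. Then $x(t)=Zf(t-1)+\beta q(t-1)$. Since $f(t)-f(t-1)=(Dg)(t)$, equation (8) becomes
$$q(t)=\Big[\sum_{j\ge2}r_jq(t-j)+(\tfrac12-\beta)q(t-1)+\beta\overline Wq(t-1)\Big]+m(t)+D(g+\zeta-Z\tilde f)(t). \tag{9}$$
To bound the last term, write
$$(D\tilde f)(t)=\frac{g(t)}{\beta(t+1)}+\sum_{j=1}^{t-1}r_j\Big(\frac1{\beta(t+1)}-\frac1{\beta(t+1-j)}\Big)f(t-j).$$
The difference in parentheses is $\lesssim\ell^{1/3}j/t$, and $\sum_{j<t}jr_j\lesssim\sqrt t$. So the last term of (9) has norm $\lesssim B_t\ell^{1/3}$.

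The bracket in (9) is $\mathcal F(t-1)$-measurable, hence orthogonal to $m(t)$. Suppose that $\|q(s)\|_2\le U:=K'B_t\ell^{2/3}$ for all $s<t$. Then, for some constant $K$,
$$\begin{aligned}\|q(t)\|_2&\le\big((1-\mu\beta)^2U^2+KB_t^2\ell\big)^{1/2}+KB_t\ell^{1/3}\\&\le U-B_t\ell^{1/3}\Big(\frac{\mu K'}2-\frac K{K'}-K\Big).\end{aligned}$$
For large $K'$ this is at most $U$. Induction gives $\|q(t)\|_2\lesssim B_t\ell^{2/3}$, which proves part 2.

**Part 3.** The sum equals $\sum_{s=2}^tw_sx(s)$, where $w_s=1/((s-1+j)\beta(s))$. Uniformly in $j$,
$$w_s\lesssim\ell(s)^{1/3}/s,\qquad|w_{s+1}-w_s|\lesssim\ell(s)^{1/3}/s^2.$$
By (8), $x=Z(f+m-D(p-\zeta))$. We bound the three contributions in turn.

- The sum $\sum_sw_sf(s)$ equals $\sum_kh_kg(k)$, with $0\le h_k\lesssim\ell^{1/3}\sum_{s\ge k}a_{s-k}/s\lesssim\ell^{1/3}k^{-1/2}$. By (7), its norm is $\lesssim B_t\ell^{5/6}$.
- By orthogonality, $\|\sum_sw_sm(s)\|_2^2\lesssim B_t^2\sum_sw_s^2\ell(s)\lesssim B_t^2$.
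- We have $D(p-\zeta)(s)=Y(s)-Y(s-1)$ with $Y=A(p-\zeta)$. Part 1 gives $\|Y(s)\|_2\lesssim B_t\sqrt s\,\ell(s)^{5/6}$. Summation by parts bounds this contribution by a constant times $B_t$. ∎

### B. The filters

Let $\omega=\omega(t)\ge1$ be the largest sum of absolute values of the first $t$ coefficients of any $\Phi_i$ or $\Psi_i$, or $1$ if that is larger. For $b=1$, $\omega=1$.

**Lemma 4.** *We have $\omega(t)=O((\log\log t)^4)$. Moreover, if $\Theta=\Psi_i$, or if $\Theta=\sum_i\alpha_i\Phi_i$ for a real unit vector $\alpha$, then, uniformly in $\alpha$,*
$$\sum_{j<t}(A\Theta)_j^2\le(1+o(1))\frac{\log t}{b\pi}.$$

*Proof.* For $k\ge1$, the gaps $\xi_{k+1}-\xi_k$ exceed $1$, increase, and are $o(\xi_k)$. The coefficients of $U_k$ are nonnegative, and the first $t$ of them sum to at most $\min(1,te^{-\xi_k})$. Summing over $k$ gives $O((\log\log t)^2)$. Since $\Psi_i$ is quadratic in the $\Phi_j$, the first claim follows.

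For $|z|<1$, put $\eta=-\log|1-z|$. Since $\operatorname{Re}(1-z)>0$,
$$|U_k(z)-1_{\{\eta\ge\xi_k\}}|\le e^{-|\eta-\xi_k|}.$$
Let $\chi_i$ be the indicator of the union of the intervals $[\xi_k,\xi_{k+1})$ with $k\equiv i\pmod b$. Let $\epsilon(\eta)=\sum_{k\ge1}e^{-|\eta-\xi_k|}$, a bounded function. Both $\Phi_i(z)$ and $\Psi_i(z)$ equal $\chi_i(\eta)+O(\epsilon(\eta))$. Thus
$$|\Theta(z)|^2=\sum_i\alpha_i^2\chi_i(\eta)+O(\epsilon(\eta)),$$
where $\alpha$ is a coordinate vector when $\Theta=\Psi_i$. The properties of the gaps give $\int_0^Y\chi_i=Y/b+o(Y)$ and $\int_0^Y\epsilon=o(Y)$.

Parseval's identity on the circle $z=(1-1/(t\log t))e^{\mathrm i\varphi}$ gives
$$\sum_{j<t}(A\Theta)_j^2\le\frac{1+o(1)}{2\pi}\int_{-\pi}^\pi\frac{|\Theta(z)|^2}{|1-z|}\,d\varphi .$$
The arcs $|\varphi|\le1/t$ and $|\varphi|\ge1/\log t$ contribute $O(\log\log t)$. On each of the two remaining arcs, $d\varphi/|1-z|=(1+o(1))|d\eta|$ and $0\le\eta\le1+\log t$. The second claim follows. ∎

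### C. Stability and almost sure convergence

When $b=1$ and the weights of lemma 2 are used, add $\zeta(t)=\sum_{s\le t}(\tilde a_{ts}-a_{t-s})c(s)$ to $X^1$ in (4). Otherwise put $\zeta=0$. Define
$$B_t^2=1+\sum_{s<t}\frac{\|e(s)\|_2^2}{s^2}.$$
For $b=1$ we have $c(1)=0$ and $\|c(s)\|_2\lesssim\|e(s-1)\|_2$. Cauchy–Schwarz then gives $\|\zeta(t)\|_2\lesssim B_t$.

**The input satisfies (7).** For $s\ge2$,
$$u(s)=\mathbf 1\theta+Cv(s)+(I-G)\Big[\mathbf 1\big(\hat\theta_{\rm ML}(s-1)-\theta\big)+\frac{e(s-1)}{s-1}\Big]. \tag{10}$$
The first term has no off-consensus part. The terms $Cv(s)$ satisfy (7) with a constant bound, by orthogonality. So do the centralized errors, by Hardy's inequality
$$\sum_j\Big(\sum_{s\ge j}\frac{h_s}s\Big)^2\le4\sum_sh_s^2 .$$
The last term satisfies (7) with a multiple of $B_t$, by Cauchy–Schwarz. The single term $u(1)$ has finite norm.

Hence $u_\perp$ satisfies (7) with a multiple of $B_t$. By Young's inequality, $\Phi_iu_\perp$ does so with a multiple of $\omega B_t$. Lemma 3 therefore applies to $p^i=X^i_\perp$, with input $\Phi_iu_\perp$ and messages $x^i_\perp$.

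**The error.** Since $e_\perp=\sum_i\Psi_ip^i$, part 1 of lemma 3 gives
$$\|e_\perp(t)\|_2\lesssim\omega^2B_t\ell^{5/6}. \tag{11}$$
Since the $G_n$ average to the identity, for $s\ge2$ we have
$$u_\top(s)=(Cy(s))_\top-\gamma\,\frac{(Ge_\perp(s-1))_\top}{s-1}, \tag{12}$$
with $\gamma=1$ here. Also, (4) gives $t\hat\theta=A^2u+\sum_iA\Psi_ic^i+\zeta$. Therefore
$$e_\top(t)=\sum_{s\le t}\sum_i(A\Psi_i)_{t-s}\,\delta(s)^Tx^i_\perp(s)-\Big(G\sum_{s<t}\frac{e_\perp(s)}s\Big)_\top+\zeta_\top(t). \tag{13}$$
In the middle term,
$$\sum_{s<t}\frac{e_\perp(s)}s=\sum_i\sum_{j<t}(\Psi_i)_j\sum_{s<t-j}\frac{p^i(s)}{s+j}.$$
This has norm $\lesssim\omega^2B_t\ell^{5/6}$ by part 3 of lemma 3.

The first term of (13) is an orthogonal sum over $s$, and $\sum_{j<t}(A\Psi_i)_j^2\lesssim\omega^2\ell$. By part 1, its norm is $\lesssim\omega^2B_t\ell$. Altogether $\|e(t)\|_2\lesssim\omega^2B_t\ell$, so
$$B_{t+1}^2\le B_t^2\big(1+K\omega^4\ell^2/t^2\big).$$
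The product of these factors converges, so $B_t$ is bounded. Thus $\sum_t\mathbf E\|e(t)/t\|^2<\infty$, and $e(t)/t\to0$ almost surely. The strong law of large numbers gives $\hat\theta_{\rm ML}(t)\to\theta$, and hence $\hat\theta_n(t)\to\theta$ almost surely.

### D. The leading constant

Now (10) gives $\|u_\perp(s)-(Cv(s))_\perp\|_2\lesssim s^{-1/2}$. Also $\sum_{s\le t}a_{t-s}s^{-1/2}\lesssim1$. Part 2 of lemma 3 therefore yields
$$\|x^i_\perp(s)-Z(A\Phi_iCv)(s-1)\|_2\lesssim\omega(s)\ell(s)^{1/3}.$$
Substitute this in (13). The substitution errors are again orthogonal over $s$. Together with (11), this gives $\|e_n(t)-M(t)\|_2\lesssim\omega^2\ell^{5/6}$ for every $n$, where
$$M(t)=\sum_{s\le t}\sum_i(A\Psi_i)_{t-s}\,\delta(s)^TZ(A\Phi_iCv)(s-1).$$
The vectors $\delta(s)^TZCv(s')$ are orthogonal for distinct pairs $(s,s')$, and each has norm $\sigma$. Hence
$$\|M(t)\|_2^2=\sigma^2\sum_{j+k\le t-2}\Big(\sum_i(A\Psi_i)_j(A\Phi_i)_k\Big)^2 .$$

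For $b=1$, the sum is $\sum_{j+k\le t-2}a_j^2a_k^2$. Comparing its range with squares of sides $\lfloor t/2\rfloor$ and $t$ shows that it equals $\log^2t/\pi^2+O(\log t)$. This gives the stated expansion.

For general $b$, enlarge the range to $j,k<t$. Lemma 4, applied first in $k$ and then in $j$, bounds the sum by
$$(1+o(1))\frac{\log t}{b\pi}\sum_i\sum_{j<t}(A\Psi_i)_j^2\le(1+o(1))\frac{\log^2t}{b\pi^2}.$$
Since $\omega^2\ell^{5/6}=o(\log t)$, the theorem follows. ∎

## Appendix C. Proofs of theorems 2 and 3

Assume $\kappa>0$, since theorem 2 is otherwise trivial. We first show that any accurate estimator contains an approximate factorization of the summation matrix.

### A. The hidden factorization

Put $Q=\mathbf E\delta(1)\delta(1)^T$, and define the semi-inner product $[X,Y]=\mathbf E(X^TQY)$ on random network vectors. Then
$$\mathbf E\big(c^i_\top(s)^Tc^j_\top(s)\big)=[x^i(s),x^j(s)].$$
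At each time $s$, replace the $b$ messages by deterministic orthogonal combinations that diagonalize this Gram matrix, and adjust the $L^i_{ts}$ so that the estimates are unchanged. All leaks are now mutually orthogonal. Write $\nu_{si}=\|c^i_\top(s)\|_2$.

Let $T$ be large, and suppose that
$$\Lambda:=1+\max_{T\le t\le2T}\|e(t)\|_2^2\le\sqrt T.$$
Take a window $\mathcal I=\{t_0+1,\dots,t_0+k\}\subset(T,2T]$. Let $P$ (of size $k\times k$) and $L$ (of size $k\times bk$) contain the coefficients in (2) with $s,t\in\mathcal I$, set to zero for $s>t$. Let $S$ be the $k\times k$ lower-triangular matrix of ones.

**Lemma 5.** *Every row of $P-S$ has norm $\lesssim\sqrt\Lambda$. For $t\in\mathcal I$,*
$$\Big(\sum_{s\in\mathcal I,\,i}(L^i_{ts})^2\nu_{si}^2\Big)^{1/2}\le\|e_\top(t)\|_2+O\big(1+k\sqrt\Lambda/T\big). \tag{14}$$
*Moreover, there are matrices $R$ and $V$ such that row $(s,i)$ of $R$ has norm at most $\nu_{si}/\sigma$, and*
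$$\|V\|_F^2\lesssim k/T,\qquad\|S+SV-LR\|_F\lesssim\sqrt{k\Lambda}. \tag{15}$$

*Proof.* **The in-consensus part.** The projection $\Pi X=X-\mathbf E(X\mid\mathcal F(t_0))$ removes the terms of (2) with $s\le t_0$. By (12),
$$\Pi e_\top(t)=\sum_{s\in\mathcal I}(P-S)_{ts}(Cv(s))_\top+\sum_{s\in\mathcal I,\,i}L^i_{ts}c^i_\top(s)-\gamma\sum_{s\in\mathcal I}P_{ts}\frac{\Pi(Ge_\perp(s-1))_\top}{s-1}.$$
All terms in the first two sums are mutually orthogonal. Let $\epsilon_t$ be the norm of row $t$ of $P-S$, so that $\sum_s|P_{ts}|\le k+\sqrt k\,\epsilon_t$. Then
$$\Big(\tau\epsilon_t^2+\sum_{s,i}(L^i_{ts})^2\nu_{si}^2\Big)^{1/2}\le\|e_\top(t)\|_2+K(k+\sqrt k\,\epsilon_t)\frac{\sqrt\Lambda}T .$$
Since $\sqrt{k\Lambda}/T\le T^{-1/4}$, we get $\epsilon_t\lesssim\sqrt\Lambda$. Substituting this back and using $\Lambda\le\sqrt T$ gives (14).

**The off-consensus part.** By (1), the vectors $\phi(j)=ZCv(j)/\sigma$, for $j\in\mathcal I$, are orthonormal under $[\cdot,\cdot]$. Define
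$$R_{(s,i),j}=\frac{[x^i(s),\phi(j)]}\sigma,\qquad \Delta_{tj}=\frac{[Ze(t),\phi(j)]}\sigma,$$
$$V_{sj}=\frac{\gamma\,[Z(I-G)(\hat\theta(s-1)-\mathbf 1\theta),\phi(j)]}\sigma.$$
Bessel's inequality gives the bound on the rows of $R$, and also $\|\Delta\|_F^2\lesssim k\Lambda$. It gives $\|V\|_F^2\lesssim k/T$ as well, because $\|\hat\theta(s-1)-\mathbf 1\theta\|_2^2\lesssim1/T$.

The matrix $W(s)$ is independent of $(x^i(s),\phi(j))$. Together with $Z(\overline W-I)=J-I$ and $Q\mathbf 1=0$, this gives
$$[Zc^i(s),\phi(j)]=-\sigma R_{(s,i),j}.$$
Also $[Zu(s),\phi(j)]=\sigma(1_{\{s=j\}}+V_{sj})$. Terms with $s\le t_0$ are orthogonal to $\phi(j)$.

Apply $tZ$ to (2), noting that $tZ\hat\theta(t)=Ze(t)$, and pair the result with $\phi(j)$. This yields $\Delta=P+PV-LR$. Therefore
$$S+SV-LR=\Delta-(P-S)(I+V),$$
and (15) follows. ∎

### B. Proof of theorem 2

Suppose that $\overline{\mathrm{lag}}(t)\le\lambda\log^2t$ for all large $t$. Then $\Lambda\lesssim\log^2T$ and $\|e_\top(t)\|_2\le\sqrt{\tau\lambda}\log t$. Take
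$$k=\lfloor T/\log T\rfloor,\qquad r=\lfloor k/\log^2T\rfloor.$$
Let $\|\cdot\|_{(r)}$ denote the sum of the $r$ largest singular values, which is a norm.

The product $LR$ is a sum of $bk$ matrices of rank at most one. By Cauchy–Schwarz and (14),
$$\|LR\|_{(r)}\le\frac{\sqrt{bk}}\sigma\Big(\sum_{t,s,i}(L^i_{ts})^2\nu_{si}^2\Big)^{1/2}\le k\sqrt{b\lambda/\kappa}\,\log T+O(k).$$
By (15),
$$\|SV\|_{(r)}\le\|S\|_F\|V\|_F=O(k),\qquad\|S+SV-LR\|_{(r)}\lesssim\sqrt{rk\Lambda}=O(k).$$
The singular values of $S$ are (see [10])
$$\Big(2\sin\frac{(2i-1)\pi}{4k+2}\Big)^{-1}\ge\frac k{\pi i},\qquad i=1,\dots,k.$$
So $\|S\|_{(r)}\ge(k/\pi)\log r=(1-o(1))(k/\pi)\log T$. The triangle inequality now gives $\sqrt{b\lambda/\kappa}\ge1/\pi$, that is, $\lambda\ge\kappa/(b\pi^2)$. ∎

### C. Proof of theorem 3

Suppose that $\overline{\mathrm{lag}}(t)=o(\sqrt t)$, so that $\Lambda=o(\sqrt T)$. Take $T$ even. Rescale the messages so that $L_{ss}=1$. Unrolling (5) gives
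$$P_{tj}=L_{ts}P_{sj}\qquad(j\le s\le t).$$

Apply lemma 5 to the window $(T,2T]$, and let $3T/2\le s\le t\le2T$. Restricted to $j\in(T,3T/2]$, rows $s$ and $t$ of $P$ are both within $O(\sqrt\Lambda)$ of the all-ones vector, whose norm is $\sqrt{T/2}$. Hence $L_{ts}=1+o(1)$, uniformly. Inequality (14) at $t=2T$ then gives
$$\sum_{3T/2<s\le2T}\nu_{s1}^2\lesssim\Lambda.$$

The interval $(3T/2,2T]$ contains a number of order $\sqrt T$ of disjoint windows of length $k=\lfloor\sqrt T\rfloor$. On one of them, $\sum_s\nu_{s1}^2\lesssim\Lambda/\sqrt T=o(1)$. Apply lemma 5 to this window. We get
$$\|L\|_F\lesssim k,\qquad\|R\|_F=o(1),\qquad\|V\|_F=o(1),\qquad\sqrt{k\Lambda}=o(k).$$
By (15), $\|S\|_F=o(k)$. This contradicts $\|S\|_F\ge k/\sqrt2$. ∎
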